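# On the Inapproximability of Norm Maximization and a Shifted Relaxation of the Stable Set Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brieden and Gritzmann proved that maximizing $\|x\|_p^p$ over a polytope in $\mathbb R^n$, given by linear inequalities, is at least as hard to approximate as the stability number of an $n$-vertex graph. The exponent $p=p(n)$ is an integer, computable in polynomial time, with $p\ge 1+\log_2(n/k)$ for a fixed $k$. We give a short proof that preserves the approximation ratio exactly and needs only $p\ge\log_3 n$ for large $n$. After the edge relaxation of the stable set polytope is suitably scaled and shifted, its norm maximum is an affine function of the stability number, as one sees by counting the coordinates that exceed $1$.

As an independent supplement, we shorten the proof of the bound on the geometric rank from which the theorem was originally derived.

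## 1 Introduction and main results

Let $G=(V,E)$ be a graph with $V=\{1,\dots,n\}$, and let $\alpha(G)$ be the largest size of a *stable set* of $G$, i.e., of a set of pairwise nonadjacent vertices. The *edge relaxation*

$$F(G)=\{x=(\xi_1,\dots,\xi_n)^T\in[0,1]^n:\ \xi_i+\xi_j\le 1\ \text{ for }\{i,j\}\in E\}$$

contains the incidence vectors of all stable sets, but also fractional points such as $e/2$, where $e=(1,\dots,1)^T$. To suppress these points one may replace linear optimization over a polytope $P$ by the computation of

$$N_p(P)=\max_{x\in P}\|x\|_p^p$$

for a large exponent $p$. This links the following two problems. In the second, $\gamma:\mathbb N\to\mathbb N$ is a fixed function on the positive integers, computable in time polynomial in its argument.

**MaxStableSet.** Given a graph $G$ on $n$ vertices, determine $\alpha(G)$.

**$\gamma$-NormMax.** Given a system of rational linear inequalities that defines a polytope $P\subset\mathbb R^n$, determine $N_{\gamma(n)}(P)$.

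For either problem, a *$\lambda$-approximation algorithm* returns a rational number $\omega$, encoded in binary, with $\omega\le\mathrm{opt}\le\lambda(n)\,\omega$. Logarithms without a subscript have base $2$.

Norm maximization is $\mathbb{NP}$-hard for every fixed $p\in\mathbb N$ [MS86], even over parallelotopes [BGKL90]. Its inapproximability for fixed $p$ is treated in [Bri02], and its parameterized complexity in [KKW13]. For exponents that grow with the dimension, the main theorem of Brieden and Gritzmann [BG03, Theorem 1.1] is case (a) of the following statement.

**Theorem 1.1.** *Let $\lambda:\mathbb N\to[1,\infty[$ be arbitrary, and let $\gamma:\mathbb N\to\mathbb N$ be computable in polynomial time. Suppose that*

(a) *for some $k\in\mathbb N$ we have $\gamma(n)\ge 1+\log(n/k)$ for all $n$, or, more generally,*

(b) *$\gamma(n)\ge\log_3 n$ for all sufficiently large $n$.*

*If $\gamma$-NormMax has a polynomial-time $\lambda$-approximation algorithm, then so does MaxStableSet.*

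Zuckerman [Zuc07], derandomizing a theorem of Håstad [Hås99], showed that for no $\epsilon>0$ can MaxStableSet be approximated within $n^{1-\epsilon}$ in polynomial time, unless $\mathbb P=\mathbb{NP}$. This gives the following consequence.

**Corollary 1.2.** *Let $\gamma$ be as in Theorem 1.1 and let $0<\epsilon<1$. Unless $\mathbb P=\mathbb{NP}$, the problem $\gamma$-NormMax has no polynomial-time $n^{1-\epsilon}$-approximation algorithm.*

The proof in [BG03], the only earlier one known to us, tightens the edge relaxation to

$$P_k(G)=\Big\{x\in F(G):\ \sum_{i\in K}\xi_i\le\alpha(G[K])\ \text{ for all }K\subset V\text{ with }|K|=k\Big\},$$

where $G[K]$ is the subgraph induced by $K$. To bound the norm of a point of $P_k(G)$, it sorts the coordinates, selects a block of $k$ consecutive ones, and distinguishes three cases, one of which needs a lemma from calculus.

We add no inequalities and move the origin instead. The map $\xi\mapsto4\xi-1$ sends $0,\frac12,1$ to $-1,1,3$, so a coordinate in $[0,\frac12]$ now contributes no more to the norm than a coordinate $0$. Fractional points therefore gain nothing, whatever the exponent. The shift adds a known constant to the optimum, and we compensate for it by guessing one vertex of a maximum stable set. The reduction calls the approximation algorithm $n$ times, where [BG03] calls it once. Each polytope has $O(n^2)$ inequalities and does not depend on $k$.

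Rounding the edge relaxation at $\frac12$ is classical, cf. [NT75], and guessing part of an optimal solution is a standard device. A similar offset, creating distances in the ratio $1:3$, occurs in Indyk's reduction from subset queries to nearest neighbor search in $\ell_\infty$ [Ind01].

Sections 2 and 3 contain the whole proof of Theorem 1.1 and use no outside results. They bypass the following theorem [BG03, Theorem 2.3], which bounds what is there called the *geometric rank* of $P_k(G)$.

**Theorem 1.3.** *Let $G$ have $n$ vertices, let $2\le k\le n$, and let $p\ge1+\log(n/k)$ be real. Then $N_p(P_k(G))=\alpha(G)$.*

Since [BG03] also applies this bound to polynomial programming and to separation, we include a short proof of it in Section 4.

## 2 The norm maximum of the shifted edge relaxation

For a graph $H$ on the vertices $1,\dots,m$, let $Q(H)=4F(H)-e$. This is the polytope in $\mathbb R^m$ given by

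$$-1\le\xi_i\le3\quad\text{for }i=1,\dots,m,\qquad\qquad \xi_i+\xi_j\le2\quad\text{for each edge }\{i,j\}\text{ of }H.$$

We allow $m=0$, in which case $Q(H)=\{0\}$ and $\alpha(H)=0$.

**Lemma 2.1.** *For every graph $H$ on $m$ vertices and every $p\in\mathbb N$,*

$$N_p(Q(H))=m+(3^p-1)\,\alpha(H).$$

*Proof.* For $x\in Q(H)$, the edge inequalities show that $S(x)=\{i:\xi_i>1\}$ is stable. We have $|\xi_i|\le3$ for $i\in S(x)$, and $|\xi_i|\le1$ for all other $i$. Hence

$$\|x\|_p^p\ \le\ m+(3^p-1)\,|S(x)|\ \le\ m+(3^p-1)\,\alpha(H).\tag{1}$$

The vector with entries $3$ on a maximum stable set and $-1$ elsewhere lies in $Q(H)$ and attains this bound. □

## 3 Reducing MaxStableSet to $\gamma$-NormMax

*Proof of Theorem 1.1.* Condition (a) implies (b): for $n\ge k^3$ it gives $2^{\gamma(n)}\ge n/k\ge n^{2/3}$, and then $3^{\gamma(n)}\ge n$ because $3>2^{3/2}$.

So assume (b). Let $G$ be a graph on $n$ vertices, and put $p=\gamma(n)$ and $c=3^p-1$. Graphs of bounded order can be handled by enumeration, so we may assume $c\ge n-1$.

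For each vertex $v$, let $G_v$ be obtained from $G$ by deleting $v$ and its neighbors. It has $m_v\le n-1\le c$ vertices. The largest stable set of $G$ containing $v$ has size $\alpha_v=1+\alpha(G_v)$, and $\alpha(G)=\max_v\alpha_v$. By Lemma 2.1, the polytope $Q_v=Q(G_v)\times\{0\}^{n-m_v}\subset\mathbb R^n$ satisfies

$$\alpha_v=\frac{N_p(Q_v)+(c-m_v)}{c}.$$

Run the given algorithm on $Q_v$ to obtain $\omega_v$ with $\omega_v\le N_p(Q_v)\le\lambda(n)\,\omega_v$, and put

$$\beta_v=\frac{\omega_v+(c-m_v)}{c}.$$

Since $c-m_v\ge0$ and $\lambda(n)\ge1$, we have $\beta_v\le\alpha_v\le\lambda(n)\,\beta_v$. The $\alpha_v$ are integers, so the output $\beta=\max_v\lceil\beta_v\rceil$ satisfies

$$\beta\le\alpha(G)\le\lambda(n)\,\beta.$$

The running time is polynomial even if $3^p$ is too long to write down. Indeed, $\lceil\beta_v\rceil=1+\lceil(\omega_v-m_v)/c\rceil$ has the same value for all $c>|\omega_v-m_v|$. When computing $3^p$ by repeated tripling, we may therefore stop once the product exceeds $|\omega_v-m_v|+1$. □

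The reduction also transfers solutions. If the algorithm supplies a point $x\in Q_v$ with $\|x\|_p^p=\omega_v$, then $\{v\}\cup S(x)$ is stable in $G$, and by (1) it has at least $\beta_v$ elements.

## 4 The geometric rank of the tightened relaxation

This section is not needed for Theorem 1.1. We keep from [BG03] the idea of selecting a block of sorted coordinates. A different choice of the block and one concavity estimate remove the case distinction.

*Proof of Theorem 1.3.* Incidence vectors of stable sets show that $N_p(P_k(G))\ge\alpha(G)$. Since $P_k(G)\subset[0,1]^n$, it suffices to prove the reverse inequality for $p=1+\log(n/k)$. Put $\delta=2^{1-p}=k/n$. The concave function $t-t^p$ vanishes at $0$ and $1$ and equals $(1-\delta)/2$ at $\frac12$. Thus

$$t^p\le t-(1-\delta)\min\{t,1-t\}\qquad\text{for }0\le t\le1.\tag{2}$$

Let $x\in P_k(G)$. Number the vertices so that $\xi_1\ge\dots\ge\xi_n$, and set $\xi_{n+1}=0$. Choose the least $l\in\{0,\dots,n-k\}$ with $\xi_{l+1}+\xi_{l+k+1}\le1$; the value $n-k$ always qualifies. Put $K=\{l+1,\dots,l+k\}$ and $b=\xi_{l+k+1}$.

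For $1\le i\le l$ and $1\le j\le l+k$, the minimality of $l$ gives $\xi_i+\xi_j\ge\xi_l+\xi_{l+k}>1$, so $\{i,j\}$ is not an edge. The vertices $1,\dots,l$ can thus be added to any stable set of $G[K]$, and $l+\alpha(G[K])\le\alpha(G)$.

For $i\in K$ we have $b\le\xi_i\le1-b$, so (2) gives $\xi_i^p\le\xi_i-(1-\delta)b$. Also $b\le\frac12$, so $\xi_i^p\le b^p\le\delta b$ for $i>l+k$. Summing and using $k(1-\delta)=(n-k)\delta$, we obtain

$$\|x\|_p^p\ \le\ l+\sum_{i\in K}\xi_i-k(1-\delta)b+(n-k)\delta b\ \le\ l+\alpha(G[K])\ \le\ \alpha(G).\qquad\square$$

This also closes a small gap in the original argument. Lemma 2.2 of [BG03] asserts that $\mu^q+(2^q-1)(1-\mu)^q\le1$ for $\frac12\le\mu\le1$ and all $q>0$. This is true for $q\ge1$, but fails, for example, at $q=\frac12$ and $\mu=\frac34$. The lemma is applied with $q=\log(n/k)$, so only the range $k<n<2k$ is concerned, and the complexity results of [BG03] are unaffected.
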